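\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,theorem}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\vare}{\varepsilon}
\newcommand{\hm}{\widehat{m}_\xi^{(n)}}
\newcommand{\hr}{\widehat{\varrho}_n}
\newcommand{\oV}{\overline{V}_{\!\xi}}
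\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\stoch}{\stackrel{\mathbb{P}}{\longrightarrow}}
\newcommand{\distr}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}
\newcommand{\Proof}{\noindent\textbf{Proof.} }
\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Thm}{Theorem.}[section]
\newtheorem{Lem}[Thm]{Lemma.}
\newtheorem{Cor}[Thm]{Corollary.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Thm]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Statistical inference of critical multi-type\\[2mm]
Galton--Watson processes with immigration\\[2mm]
and possibly infinite offspring variance}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine the joint limit law of the conditional least squares estimator of the offspring mean matrix and of its spectral radius for a critical positively regular Galton--Watson process with immigration and any number of types. The offspring distributions lie in the domain of attraction of a stable law of index $\alpha\in(1,2]$, and the immigration needs only a finite mean. When the offspring variance is infinite, both rates of convergence change, the limits involve a reflected stable process, and the spectral radius is underestimated with probability tending to one. Without any regularity of the tails, we show that $3/2$ is the critical order of moments for consistency.
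\end{abstract}

\section{Introduction}

Galton--Watson processes with immigration are standard models for epidemics, cell populations and time series of counts. In some of these settings a few individuals produce a large share of the next generation. It is therefore natural to ask what remains of the estimation theory when the offspring distribution has a heavy tail.

For a critical single-type process with finite variances, the limit law of the conditional least squares (CLS) estimator goes back to Wei and Winnicki \cite{WW}. Two special 2-type models were treated by Barczy et al.\ \cite{BIP} and Isp\'any et al.\ \cite{IKP}, and the general critical positively regular 2-type process by K\"ormendi and Pap \cite{KP}. The thesis \cite{Kor} also covers an unknown immigration mean. Recent work on unit roots retains finite variances: Anne et al.\ \cite{ALYZ} assume a moment of order greater than two for one type, and Lu and Isp\'any \cite{LI} assume eighth moments for the INAR(2) model.

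Under heavy tails, least squares estimators were studied in subcritical models by Li and Ma \cite{LM} and Barczy et al.\ \cite{BBKPP}, and by Ma \cite{Ma} for sequences of single-type processes along which the heavy tail fades out. A critical single-type process with infinite offspring variance may have a stationary version. Kevei and Kubatovics \cite{KK} obtained a stable limit for its partial sums, and showed that the anti-clustering condition behind the general theory of heavy-tailed time series fails. We know of no limit theorem for the CLS estimator of a fixed critical process with infinite offspring variance, even for one type.

We recall the result that we extend, \cite[Theorem 3.1]{KP}. Consider a critical positively regular 2-type process whose offspring and immigration distributions have finite \emph{eighth} moments. Let $\hm$ be the CLS estimator of the offspring mean matrix $m_\xi$, and let $\hr$ be its spectral radius. Under a non-degeneracy condition, $n^{1/2}(\hm-m_\xi)$ has a mixed normal limit, and
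\begin{equation}\label{old}
 n(\hr-1)\distr\frac{\int_0^1\cY_t\,\dd(\cY_t-\beta t)}{\int_0^1\cY_t^2\,\dd t},
\end{equation}
where $\cY$ is a Feller diffusion with constant drift $\beta>0$, started from zero.

Theorem \ref{main} below allows any number of types, offspring distributions in the domain of attraction of an $\alpha$-stable law with $1<\alpha\le2$, and any immigration with a finite nonzero mean. It contains the two convergences just recalled, but its main content is the case of infinite variance. For example, if the offspring tails are asymptotic to a multiple of $x^{-\alpha}$ with $\alpha<2$, then the scaling factors $n^{1/2}$ and $n$ become
\[
 \frac{n^{1-1/\alpha}}{(\log n)^{1/\alpha}}\qquad\text{and}\qquad n^{\alpha-1},
\]
and the limit in \eqref{old} is replaced by a strictly negative functional of a reflected stable process. Theorem \ref{cons} requires no regular variation. It says that moments of any order greater than $3/2$ give consistency, and that $3/2$ cannot be lowered.

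Several ideas are borrowed. The splitting of the process into an unstable and a stable part is that of \cite{BIP,KP}. Reading the process off random walks run at the speed of the population is the discrete Lamperti transformation, see \cite{CPU,CL}. Logarithmic corrections and independent stable numerators appear in the work of Davis and Resnick \cite{DR} on linear processes. The use of conditional characteristic functions is classical, see \cite[Chapter VIII]{JS}. The proof of Theorem \ref{cons}(i) combines the determinant estimate of Lai and Wei \cite{LW} with a small-ball argument like that of \cite{SMTJR}.

Section \ref{prelim} introduces the model and the limit processes, and Section \ref{results} states the results. In Section \ref{deco} we decompose the process and reduce Theorem \ref{main} to two limit theorems, which are proved in Sections \ref{proofA} and \ref{proofB}. Section \ref{proofC} deals with consistency. The appendices collect moment inequalities, facts on regular variation, and the convergence of the driving random walks.

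\section{Preliminaries on multi-type Galton--Watson models with immigration}\label{prelim}

We write $|\cdot|$ for the Euclidean norm of vectors and matrices, and $\EE(Z;A):=\EE(Z\one_A)$. The letters $c$ and $C$ denote positive constants not depending on $n$. Let $d\ge2$, $X_0:=0$ and
\[
 X_k=\sum_{i=1}^d\sum_{j=1}^{X_{k-1,i}}\xi_{k,j,i}+\vare_k,\qquad k\ge1.
\]
The $\ZZ_+^d$-valued vectors $\xi_{k,j,i}$ and $\vare_k$ are independent. The offspring vector $\xi_{k,j,i}$ is a copy of $\xi_i$, and the immigration vector $\vare_k$ is a copy of $\vare$. The following is assumed throughout.
\begin{itemize}
\item[(A)] The means $m_\xi:=[\EE\xi_1\ \cdots\ \EE\xi_d]$ and $m_\vare:=\EE\vare$ are finite, and $m_\vare\ne0$. Some power of $m_\xi$ has positive entries, and the spectral radius of $m_\xi$ is $1$.
\end{itemize}
Let $u$ and $v$ be the right and left Perron vectors of $m_\xi$, with $\sum_iu_i=\la u,v\ra=1$. Put $\beta:=\la v,m_\vare\ra>0$. Fix a $(d-1)\times d$ matrix $Q$ with kernel $\RR u$, and define $\Lambda$ by $Qm_\xi=\Lambda Q$. The eigenvalues of $\Lambda$ are those of $m_\xi$ other than $1$, so $|\Lambda^j|\le C\lambda^j$ for some $\lambda\in(0,1)$.

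Put
\[
 \zeta_i:=\xi_i-\EE\xi_i,\qquad h(x):=\sum_{i=1}^du_i\EE(|\zeta_i|^2;|\zeta_i|\le x).
\]
Fix $\alpha\in(1,2]$. For $\alpha=2$, let $\cH$ be the set of quadratic forms on $\RR^d$. For $\alpha<2$, let $\cH$ be the set of continuous functions $\varphi$ with $\varphi(tx)=t^2\varphi(x)$ for all $t\ge0$. We use the classical criterion for attraction to a stable law (cf.\ \cite[XVII.5]{F}), on a scale common to all types.
\begin{itemize}
\item[(D)] The function $h$ is not identically zero and varies regularly at infinity with index $2-\alpha$. There are finite measures $\sigma_1,\dots,\sigma_d$ on the unit sphere such that
\[
 \lim_{x\to\infty}\frac{\EE(\varphi(\zeta_i);|\zeta_i|\le x)}{h(x)}=\sigma_i(\varphi):=\int\varphi\,\dd\sigma_i,\qquad\varphi\in\cH.
\]
\end{itemize}
Types with lighter tails are allowed, and have $\sigma_i=0$. Put $\sigma:=\sum_iu_i\sigma_i$ and $\Sigma:=\int\omega\omega^\top\sigma(\dd\omega)$. If the offspring variances are finite and not all zero, then (D) holds with $\alpha=2$ and $\Sigma=\oV/h(\infty)$, where $\oV:=\sum_iu_i\operatorname{Var}(\xi_i)$. Our non-degeneracy condition is the following.
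\begin{itemize}
\item[(N)] The matrix $\sum_{j\ge0}\Lambda^jQ\Sigma(\Lambda^jQ)^\top$ is invertible.
\end{itemize}
For two types and finite variances it reads $Q\oV Q^\top>0$, which is the condition in \cite{KP}.

The norming sequences are defined through
\[
 N_n:=\frac{n^2}{h(n)},\qquad H(x,y):=\iint_{(0,y]^2}\one_{\{rr'\le x\}}\,\dd h(r)\,\dd h(r').
\]
Let $c_n:=\sup\{x\ge0:x^2\le nN_nH(x,n)\}$. As $H(\cdot,n)$ is bounded and nondecreasing,
\begin{equation}\label{cn}
 c_n^2=nN_nH(c_n,n).
\end{equation}
We have $N_n=n^{\alpha+o(1)}$, and Lemma \ref{LemH} gives $c_n=n^{1+1/\alpha+o(1)}$. Since $\alpha+1/\alpha>2$,
\begin{equation}\label{orders}
 n=o(N_n),\quad N_n=O(n^2),\quad n=o(c_n),\quad c_n=o(n^2),\quad n^3=o(N_nc_n).
\end{equation}

We turn to the limit objects. Put $f(x):=1-\ee^{\ii x}+\ii x$ and
\[
 F(x):=(2-\alpha)\int_0^\infty f(tx)\,t^{-1-\alpha}\,\dd t\quad\text{if }\alpha<2,\qquad F(x):=\frac{x^2}2\quad\text{if }\alpha=2.
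\]
Let $\cM^{(1)},\dots,\cM^{(d)}$ be independent stable L\'evy processes in $\RR^d$ with
\[
 \EE\ee^{\ii\la\theta,\cM_s^{(i)}\ra}=\exp\Bigl\{-s\int F(\la\theta,\omega\ra)\,\sigma_i(\dd\omega)\Bigr\}.
\]
Put $\cM_s:=\sum_i\cM^{(i)}_{u_is}$ and $\cL_s:=\la v,\cM_s\ra$. Let $\kappa:=\beta/h(\infty)$, so that $\kappa=0$ exactly when some offspring variance is infinite. Define the nonnegative process $\cZ=\cL+\cK$ by
\[
 \cK_s=-\inf_{r\le s}\cL_r\quad\text{if }\kappa=0,\qquad\qquad\cK_s=\kappa\int_0^s\frac{\dd r}{\cZ_r}\quad\text{if }\kappa>0.
\]
In the second case $\cL$ is a multiple of a Brownian motion. If $\cL\ne0$, the equation is, up to scale, that of a Bessel process of dimension greater than one, and it has a unique nonnegative strong solution \cite{Ch}. If $\cL=0$, then $\cZ_s=\sqrt{2\kappa s}$.

Let $T$ be the solution of $\cK_T=\beta$. With $[\,\cdot\,]$ denoting quadratic variation, put
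\begin{gather*}
 \cJ:=\int_0^T\cZ_s\,\dd s,\qquad\cI:=\int_0^T\cZ_{s-}\,\dd\cL_s=\frac12\bigl(\cZ_T^2-[\cL]_T\bigr)-\kappa T,\\
 \cG:=\sum_{j\ge0}\Lambda^jQ\,[\cM]_T\,(\Lambda^jQ)^\top.
\end{gather*}
Finally, let $\cS$ be a strictly $\alpha$-stable $d\times(d-1)$ matrix, independent of the $\cM^{(i)}$, with
\[
 \EE\ee^{\ii\operatorname{Tr}(\Theta^\top\cS)}=\ee^{-\Psi(\Theta)},\qquad
 \Psi(\Theta):=\sum_{j\ge0}\iint F(\omega^\top\Theta\Lambda^jQ\omega')\,\sigma(\dd\omega)\,\sigma(\dd\omega').
\]

\begin{Lem}\label{limits}
Assume \textup{(A)} and \textup{(D)}. Almost surely, $\cK$ is continuous, the equation $\cK_T=\beta$ has exactly one solution $T\in(0,\infty)$, the process $\cM$ is continuous at $T$, and $\cJ>0$. If $\kappa=0$, then $\cZ_T=0$ and $[\cL]_T>0$. Under \textup{(N)}, the matrix $\cG$ is almost surely invertible.
\end{Lem}

\Proof
Let $\kappa>0$. Then $\cM$ is continuous, $\cK$ is continuous and strictly increasing, and $\cZ>0$ almost everywhere. If $\cK$ were bounded, then $\cZ_s=O(s)$ as $s\to\infty$, and the integral defining $\cK$ would diverge. Hence $\cK$ is unbounded, and $T$ exists.

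Let $\kappa=0$. The coordinates of $\zeta_i$ are bounded below, so $\la v,\zeta_i\ra^2\ge c|\zeta_i|^2-C$. As $h(\infty)=\infty$, this gives $\la\Sigma v,v\ra>0$. For the same reason $\sigma$ is carried by $\RR_+^d$ when $\alpha<2$. Thus $\cL$ is a nonzero strictly stable process without negative jumps, it jumps whenever $\cM$ does, and $\cK$ is continuous. The times $T_x:=\inf\{s:\cL_s<-x\}$ form a stable subordinator \cite[Chapter VII]{B}, which is almost surely continuous at $x=\beta$. So $T=T_\beta$ is the only solution. Since $\cL_{T-}\ge-\beta\ge\cL_T$, there is no jump at $T$, and $\cZ_T=0$. On every interval $\cL$ is non-monotone and has positive quadratic variation. Hence $\cJ>0$ and $[\cL]_T>0$.

If $\alpha=2$, then $[\cM]_T=T\Sigma$. If $\alpha<2$, the directions of the jumps of $\cM$ in any interval are dense in the support of $\sigma$. In both cases $[\cM]_T$ and $\Sigma$ have the same kernel, which proves the last claim.
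\proofend

\section{Main results}\label{results}

Put $A_n:=\sum_{k=1}^nX_{k-1}X_{k-1}^\top$ and $\Omega_n:=\{\det A_n>0\}$. On $\Omega_n$ the CLS estimator of $m_\xi$ is unique and equals
\[
 \hm=\Bigl(\sum_{k=1}^n(X_k-m_\vare)X_{k-1}^\top\Bigr)A_n^{-1}.
\]
Outside $\Omega_n$ we set $\hm:=0$. The criticality parameter, that is, the spectral radius of $m_\xi$, is estimated by the spectral radius $\hr$ of $\hm$.

\begin{Thm}\label{main}
Assume \textup{(A)}, \textup{(D)} and \textup{(N)}. Then $\PP(\Omega_n)\to1$, and
\begin{equation}\label{mainconv}
 \Bigl(\frac{n^2}{c_n}\bigl(\hm-m_\xi\bigr),\ \frac{n}{h(n)}\bigl(\hr-1\bigr)\Bigr)
 \distr\Bigl(\cJ^{1/\alpha}\,\cS\,\cG^{-1}Q,\ \frac{\cI}{\cJ}\Bigr)\qquad\text{as }n\to\infty.
\end{equation}
\end{Thm}

\begin{Cor}\label{unknown}
If $m_\vare$ is unknown and is estimated by least squares together with $m_\xi$, then Theorem \ref{main} holds for the resulting estimators with $\cI/\cJ$ replaced by
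\[
 \frac{\cI-T\cL_T/h(\infty)}{\cJ-T^2/h(\infty)}.
\]
In particular, the limit law is unchanged when some offspring variance is infinite.
\end{Cor}

\begin{Rem}
If some offspring variance is infinite, then $T$ is the hitting time of $-\beta$ by $\cL$, and
\[
 \frac{n}{h(n)}(\hr-1)\distr-\frac{[\cL]_T}{2\int_0^T\bigl(\cL_s-\inf_{r\le s}\cL_r\bigr)\,\dd s}<0.
\]
Hence $\PP(\hr<1)\to1$. By (N), the first limit in \eqref{mainconv} is also almost surely nonzero, so both rates are exact. They are slower than $n^{1/2}$ and $n$, because $h(n)\to\infty$ and $c_n^2\ge n^3h(c_n/n)$ by Lemma \ref{LemH}.
\end{Rem}

\begin{Rem}
If $h(x)\sim ax^{2-\alpha}$ with $\alpha<2$, then $H(c_n,n)\sim(2-\alpha)a^2c_n^{2-\alpha}\log(n^2/c_n)$. Therefore
\[
 c_n^\alpha\sim(2-\alpha)(1-1/\alpha)\,a\,n^{1+\alpha}\log n,
\]
which gives the rates in the Introduction. If $h(x)\sim a\log x$, then $c_n^2\sim\frac78an^3\log n$, and the rates are $(n/\log n)^{1/2}$ and $n/\log n$.
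\end{Rem}

\begin{Rem}\label{finite}
Suppose that the offspring variances are finite. Define $s(t)$ by $\cK_{s(t)}=\beta t$, and put $\cY_t:=\cZ_{s(t)}$. Then $s(t)=h(\infty)\int_0^t\cY_r\,\dd r$, and $\cY_t-\beta t=\cL_{s(t)}$ is a continuous local martingale with quadratic variation $\la\oV v,v\ra\int_0^t\cY_r\,\dd r$. So $\cY$ is the diffusion in \eqref{old}, and
\[
 T=h(\infty)\int_0^1\cY_t\,\dd t,\qquad\cJ=h(\infty)\int_0^1\cY_t^2\,\dd t,\qquad\cI=\int_0^1\cY_t\,\dd(\cY_t-\beta t).
\]
Moreover, $c_n^2\sim h(\infty)n^3$. For $d=2$, \eqref{mainconv} becomes \eqref{old} together with
\[
 n^{1/2}(\hm-m_\xi)\distr\Bigl(\frac{1-\Lambda^2}{Q\oV Q^\top}\Bigr)^{1/2}\,\frac{\oV^{1/2}\int_0^1\cY_t\,\dd\cW_t}{\int_0^1\cY_t\,\dd t}\,Q,
\]
where $\cW$ is a planar Brownian motion independent of $\cY$. These are the non-degenerate statements of \cite[Theorem 3.1]{KP}. That theorem also describes a degenerate case, in which (N) fails. We do not extend that part.
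\end{Rem}

\begin{Rem}
For $d=1$ the second convergence in \eqref{mainconv} holds under (A) and (D). One omits everything involving $Q$ from Sections \ref{deco} and \ref{proofA}.
\end{Rem}

The next theorem assumes neither (D) nor (N).

\begin{Thm}\label{cons}
Consider processes satisfying \textup{(A)} for which the supports of $\zeta_1,\dots,\zeta_d$ together span $\RR^d$.
\begin{enumerate}
\item[\textup{(i)}] If $\xi_1,\dots,\xi_d$ and $\vare$ have finite moments of some order $p>3/2$, then $\PP(\Omega_n)\to1$, $\hm\stoch m_\xi$ and $\hr\stoch1$.
\item[\textup{(ii)}] There is such a process with two types, constant immigration and finite offspring moments of every order $p<3/2$, for which
\[
 \liminf_{n\to\infty}\PP\bigl(\Omega_n\cap\{|\hm-m_\xi|\ge c\}\bigr)>0\qquad\text{for some }c>0.
\]
\end{enumerate}
\end{Thm}

We do not know whether a moment of order exactly $3/2$ suffices.

\section{Decomposition of the process}\label{deco}

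Put $U_k:=\la v,X_k\ra$, $V_k:=QX_k$, $R_k:=X_k-m_\xi X_{k-1}$ and $M_k:=R_k-\vare_k$. Then $c|X_k|\le U_k\le C|X_k|$, the vector $X_k-U_ku$ is a linear function of $V_k$, and
\begin{equation}\label{rec}
 U_k=U_{k-1}+\la v,R_k\ra,\qquad V_k=\Lambda V_{k-1}+QR_k.
\end{equation}
Let $Y_k:=X_0+\dots+X_{k-1}$. Summing the second recursion gives
\begin{equation}\label{QY}
 (I-\Lambda)QY_k=Q(R_1+\dots+R_k)-V_k.
\end{equation}

We construct the process from independent sequences $(\zeta_{i,j})_{j\ge1}$ of independent copies of $\zeta_i$, using the terms in order as they are needed. Thus
\begin{equation}\label{stack}
 M_k=\sum_{i=1}^d\ \sum_{Y_{k-1,i}<j\le Y_{k,i}}\zeta_{i,j}.
\end{equation}
Let $\cF_k$ be generated by $\vare_1,\dots,\vare_k$ and the terms used in $M_1,\dots,M_k$. Write $\EE_k$ for conditional expectation given $\cF_k$. Given $\cF_k$, the unused terms are independent and have their original laws.

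Sums without limits run over $1\le k\le n$. Put
\begin{gather*}
 A^{UU}:=\sum U_{k-1}^2,\qquad A^{VU}:=\sum V_{k-1}U_{k-1},\qquad A^{VV}:=\sum V_{k-1}V_{k-1}^\top,\\
 D^U:=\sum(R_k-m_\vare)U_{k-1},\qquad D^V:=\sum(R_k-m_\vare)V_{k-1}^\top.
\end{gather*}
Theorem \ref{main} rests on the next two statements.

\begin{Thm}\label{ThmA}
Assume \textup{(A)} and \textup{(D)}. Then
\[
 \Xi_n:=\Bigl(\frac{\sum U_{k-1}}{N_n},\frac{\sum(R_k-m_\vare)}{n},\frac{A^{UU}}{nN_n},\frac{\la v,D^U\ra}{n^2},\frac{\sum R_kR_k^\top}{n^2}\Bigr)
 \distr\Xi:=\bigl(T,\cM_T,\cJ,\cI,[\cM]_T\bigr).
\]
Moreover, $V_n=\oP(n)$, $\sum V_{k-1}=\OP(n)$, $D^U=\OP(n^2)$ and $A^{VU}=\OP(n^2)$.
\end{Thm}

\begin{Thm}\label{ThmB}
Assume \textup{(A)} and \textup{(D)}. Then $(\Xi_n,c_n^{-1}D^V)\distr(\Xi,\cJ^{1/\alpha}\cS)$.
\end{Thm}

\noindent\textbf{Proof of Theorem \ref{main}.}
By the two theorems and \eqref{orders}, both $V_nV_n^\top$ and $\sum R_kV_{k-1}^\top$ are $\oP(n^2)$. Summing $V_kV_k^\top$ and using \eqref{rec}, we get
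\[
 A^{VV}-\Lambda A^{VV}\Lambda^\top=Q\Bigl(\sum R_kR_k^\top\Bigr)Q^\top+\oP(n^2).
\]
Hence $n^{-2}A^{VV}\distr\cG$, jointly with the convergence in Theorem \ref{ThmB}. Since $\cJ>0$, the matrices
\[
 A^{VU}(A^{VU})^\top/A^{UU}\qquad\text{and}\qquad D^U(A^{VU})^\top/A^{UU}
\]
are $\OP(n^3/N_n)=\oP(c_n)$. So the Schur complement $A^*:=A^{VV}-A^{VU}(A^{VU})^\top/A^{UU}$ also satisfies $n^{-2}A^*\distr\cG$. Lemma \ref{limits} now gives $\PP(\Omega_n)\to1$.

Write $\hm-m_\xi=e_nv^\top+E_nQ$ with $e_n\in\RR^d$ and $E_n\in\RR^{d\times(d-1)}$. On $\Omega_n$ the normal equations are
\[
 e_nA^{UU}+E_nA^{VU}=D^U,\qquad e_n(A^{VU})^\top+E_nA^{VV}=D^V.
\]
Therefore
\begin{equation}\label{En}
 E_n=\Bigl(D^V-\frac{D^U(A^{VU})^\top}{A^{UU}}\Bigr)(A^*)^{-1},\qquad e_n=\frac{D^U-E_nA^{VU}}{A^{UU}}.
\end{equation}
It follows that $n^2c_n^{-1}E_n\distr\cJ^{1/\alpha}\cS\cG^{-1}$. In particular $E_n=\oP(1)$, and so
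\[
 e_n=\frac{D^U+\oP(n^2)}{A^{UU}}=\OP(n/N_n)=\oP(c_n/n^2).
\]
This proves the convergence of the first component in \eqref{mainconv}.

The eigenvalue $1$ of $m_\xi$ is simple and strictly dominant, and $\hm\stoch m_\xi$. Hence, with probability tending to one, $\hr$ is a simple eigenvalue of $\hm$. Its left eigenvector $\widehat v_n$, normalized by $\la\widehat v_n,u\ra=1$, tends to $v$ in probability. Thus
\[
 \hr-1=\widehat v_n^\top(\hm-m_\xi)u=\la\widehat v_n,e_n\ra=\frac{\la v,D^U\ra+\oP(n^2)}{A^{UU}}.
\]
Since $N_n/n=n/h(n)$, the joint convergence \eqref{mainconv} follows.
\proofend

\noindent\textbf{Proof of Corollary \ref{unknown}.}
Fitting an intercept amounts to centering $U_{k-1}$ and $V_{k-1}$ at their sample means. By Theorem \ref{ThmA}, this changes $A^{VV}$ and $D^V$ by $\OP(n)$, and $A^{VU}$ and $D^U$ by $\OP(N_n)$. As $N_n/n^2\to1/h(\infty)$, the limits of $n^{-2}\la v,D^U\ra$ and $A^{UU}/(nN_n)$ become the stated numerator and denominator. If $h(\infty)<\infty$, the denominator is $h(\infty)\bigl(\int_0^1\cY_t^2\,\dd t-(\int_0^1\cY_t\,\dd t)^2\bigr)$ by Remark \ref{finite}. This is positive, because $\cY$ is continuous and not constant. The preceding proof now applies.
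\proofend

\section{Proof of Theorem \ref{ThmA}}\label{proofA}

Put $S_{n,i}(s):=n^{-1}\sum_{j\le N_ns}\zeta_{i,j}$. We apply Skorokhod's representation theorem to Lemma \ref{walks} and to the functional law of large numbers for the immigration. This gives a probability space carrying a copy of the model for each $n$, on which almost surely
\begin{equation}\label{coupling}
 (S_{n,i},[S_{n,i}])\to(\cM^{(i)},[\cM^{(i)}])\ \text{ for each }i,\qquad\max_{t\le n}\Bigl|\sum_{k\le t}(\vare_k-m_\vare)\Bigr|=o(n).
\end{equation}
The first convergence is in the Skorokhod $J_1$ topology. We work on this space in Sections \ref{proofA} and \ref{proofB}, and we shall prove that $\Xi_n\stoch\Xi$. Put
\[
 \tau_k:=\frac{U_0+\dots+U_{k-1}}{N_n},\qquad W_k:=\frac{M_1+\dots+M_k}{n}=\sum_{i=1}^dS_{n,i}\Bigl(\frac{Y_{k,i}}{N_n}\Bigr).
\]
By \eqref{rec} and \eqref{coupling}, uniformly in $k\le n$,
\begin{equation}\label{UW}
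 U_k/n=\la v,W_k\ra+\beta k/n+o(1).
\end{equation}

\begin{Lem}\label{path}
Almost surely, uniformly in $k\le n$,
\begin{equation}\label{pathbounds}
 |X_k|+|QY_k|=O(n),\qquad Y_k/N_n=\tau_ku+o(1),\qquad\beta k/n=\cK_{\tau_k}+o(1).
\end{equation}
Moreover, almost surely, $\tau_n\to T$, $W_n\to\cM_T$, $U_n/n\to\cZ_T$, $V_n/n\to0$ and $A^{UU}/(nN_n)\to\cJ$.
\end{Lem}

\Proof
We argue pathwise. Call $k\le n$ \emph{admissible} if $\tau_k\le T+1$. For such $k$ we have $Y_{k,i}/N_n\le(T+1)/v_i$. Hence $W_k=O(1)$, and $|X_k|=O(n)$ by \eqref{UW}. Then $QY_k=O(n)$ by \eqref{QY}. Since $n=o(N_n)$, we obtain $Y_k/N_n=\tau_ku+o(1)$ and $\tau_{k+1}-\tau_k=o(1)$, uniformly in admissible $k$. The processes $s\mapsto\cM^{(i)}_{u_is}$ have no common jumps. Consequently, for admissible $k=k_n$,
\begin{equation}\label{limpts}
 \text{if }\tau_k\to s,\text{ then every limit point of }W_k\text{ is }\cM_s\text{ or }\cM_{s-}.
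\end{equation}
We show that $\Delta_k:=\beta k/n-\cK_{\tau_k}\to0$ uniformly in admissible $k$. Fix $\delta>0$.

Suppose that $\kappa=0$, and put $w_k:=\max_{j\le k}(-\la v,W_j\ra)$. If $\tau_k\to s$, then $\limsup w_k\le\cK_s$ by \eqref{limpts}. Each continuity point of $\cM$ in $[0,s)$ is a limit of points $\tau_j$ with $j\le k$. As $\cK$ is continuous, this gives $\liminf w_k\ge\cK_s$. By a subsequence argument, $w_k=\cK_{\tau_k}+o(1)$ uniformly. Since $U_j\ge0$, relation \eqref{UW} yields $\beta k/n\ge w_k-o(1)$. On the other hand, at most $(T+1)N_n/(\delta n)$ indices $j<k$ satisfy $U_j>\delta n$. This number is $o(n)$, because $h(n)\to\infty$. So the last $j\le k$ with $U_j\le\delta n$ satisfies $k-j=o(n)$, and \eqref{UW} at this $j$ gives $\beta k/n\le w_k+\delta+o(1)$.

Suppose that $\kappa>0$. Now $\cM$ and $\cZ$ are continuous, so
\[
 U_k/n=\cZ_r+\Delta_k+o(1)\qquad\text{uniformly in }r\in[\tau_k,\tau_{k+1}].
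\]
Also
\[
 \Delta_{k+1}-\Delta_k=\frac\beta n-\kappa\int_{\tau_k}^{\tau_{k+1}}\frac{\dd r}{\cZ_r},\qquad\tau_{k+1}-\tau_k=\frac{h(n)}n\cdot\frac{U_k}n,\qquad\kappa h(n)\uparrow\beta.
\]
Let $n$ be large. If $\Delta_k>\delta$, then $\cZ_r\le U_k/n-\delta/2$ on the interval. As $U_k/n$ is bounded, it follows that $\Delta_{k+1}\le\Delta_k$. If $\Delta_k<-\delta$, then $\cZ_r>U_k/n$ on the interval, and $\Delta_{k+1}\ge\Delta_k$. Since $\Delta_0=0$ and the increments tend to zero uniformly, $|\Delta_k|\le\delta+o(1)$.

In both cases $\Delta_k\to0$ uniformly. If $n$ were inadmissible infinitely often, the last admissible index would give $\cK_{T+1}\le\beta$, contrary to Lemma \ref{limits}. This proves \eqref{pathbounds}. It also gives $\cK_{\tau_n}\to\beta$, hence $\tau_n\to T$.

As $\cM$ is continuous at $T$, we have $W_{n-j}\to\cM_T$ and $R_{n-j}/n\to0$ for each fixed $j$. Thus $U_n/n\to\cZ_T$. Since $\max_{k\le n}|R_k|=O(n)$, also $V_n=\sum_{j<n}\Lambda^jQR_{n-j}=o(n)$. Finally, $A^{UU}/(nN_n)$ is the integral over $[0,\tau_n)$ of the function equal to $U_k/n$ on $[\tau_k,\tau_{k+1})$. This function converges boundedly to $\cZ_s$ at each continuity point $s<T$ of $\cM$.
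\proofend

For $K\ge1$ define the stopping time
\[
 \nu:=n\wedge\min\{k\ge0:U_k>Kn\text{ or }\tau_{k+1}>K\}.
\]
Then $U_{k-1}\le Kn$ for $k\le\nu$, and $\sum_{k\le\nu}U_{k-1}\le KN_n$. By Lemma \ref{path},
\[
 \lim_{K\to\infty}\limsup_{n\to\infty}\PP(\nu<n)=0.
\]
Hence it suffices to prove $\OP$ and $\oP$ estimates for sums stopped at $\nu$, with $K$ fixed. From now on constants may depend on $K$. Put
\[
 \phi(x):=x^2\wedge x,\qquad q(r):=\sum_{i=1}^du_i\EE\phi(r|\zeta_i|).
\]
Lemma \ref{mom}(i) and \eqref{karamata} give
\begin{equation}\label{phiM}
 \EE_{k-1}\phi(r|M_k|)\le CU_{k-1}q(r)\quad(r\ge0),\qquad N_nq(1/n)=O(1).
\end{equation}

Consider first the quadratic variation. Let $O_k$ be the sum of the off-diagonal terms in the expansion of $M_kM_k^\top$ according to \eqref{stack}. Choose $p\in((1+\alpha)/2,\alpha)$. Given $\cF_{k-1}$, reveal the summands one at a time. Then $O_k$ is the terminal value of a martingale, whose increments are symmetrized products of a summand with the sum of the earlier ones. So $\EE_{k-1}O_k=0$, and two applications of \eqref{vBE} give $\EE_{k-1}|O_k|^p\le CU_{k-1}^2$. A third application gives
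\[
 \EE\Bigl|\sum_{k\le\nu}O_k\Bigr|^p\le CnN_n=o(n^{2p}).
\]
The diagonal terms contribute $n^2\sum_i[S_{n,i}](Y_{n,i}/N_n)=n^2([\cM]_T+o(1))$. By \eqref{coupling}, $\sum|\vare_k|^2\le\max_{k\le n}|\vare_k|\sum|\vare_k|=o(n^2)$. Therefore
\[
 n^{-2}\sum R_kR_k^\top\stoch[\cM]_T.
\]
Squaring the first recursion in \eqref{rec} and summing, we get
\[
 \la v,D^U\ra=\tfrac12U_n^2-\tfrac12\sum\la v,R_k\ra^2-\beta N_n\tau_n.
\]
Since $\beta N_n/n^2\to\kappa$, we conclude that $\Xi_n\stoch\Xi$.

It remains to bound $D^U$ and $A^{VU}$. Apply Lemma \ref{mom}(i) and \eqref{phiM} to the differences $n^{-2}M_kX_{k-1}^\top\one_{\{k\le\nu\}}$, and note that $\sum|\vare_k||X_{k-1}|=O(n^2)$. This gives $\max_{t\le n}|\sum_{k\le t}R_kX_{k-1}^\top|=\OP(n^2)$, so $D^U=\OP(n^2)$. By \eqref{rec},
\begin{equation}\label{abel}
 (I-\Lambda)\sum_{k\le t}V_{k-1}X_{k-1}^\top=Q\sum_{k\le t}R_kX_{k-1}^\top+\sum_{k\le t}V_k(X_k-X_{k-1})^\top-V_tX_t^\top.
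\end{equation}
Here $\sum|V_k|^2\le C\sum|R_k|^2=\OP(n^2)$. Also $|X_k-X_{k-1}|\le C|V_{k-1}|+|R_k|$, because $(m_\xi-I)u=0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{VX}
 \max_{t\le n}\Bigl|\sum_{k\le t}V_{k-1}X_{k-1}^\top\Bigr|=\OP(n^2).
\end{equation}
In particular $A^{VU}=\OP(n^2)$. The bounds on $V_n$ and on $\sum V_{k-1}=QY_n$ are in Lemma \ref{path}.
\proofend

\section{Proof of Theorem \ref{ThmB}}\label{proofB}

The matrix $D^V$ is essentially a sum of about $nN_n$ products of offspring vectors from nearby generations. We truncate the factors, prove a law of large numbers for the conditional characteristic exponent of the truncated sum, and then identify the joint limit.

Put
\[
 \mu(x):=\sum_{i=1}^du_i\EE(|\zeta_i|;|\zeta_i|>x),\qquad\theta_n:=nq(n/c_n),\qquad\gamma_n:=\theta_n^{1/2}+\frac{n^3}{N_nc_n}.
\]
By Lemma \ref{LemH}, $\gamma_n$ is bounded, and $\gamma_n\to0$ if $\alpha<2$. By \eqref{karamata}, $N_n\mu(\delta n)/n$ is bounded for each $\delta>0$, and tends to zero if $\alpha=2$. Together with Lemma \ref{LemH}(i), this shows that
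\begin{equation}\label{ell}
 \gamma_n\frac{N_n\mu(\ell_n)}{n}\to0,\qquad\frac{H(tc_n,\ell_n)}{H(c_n,n)}\to t^{2-\alpha}\quad\text{for all }t>0
\end{equation}
when $\ell_n=\delta n$ with $\delta$ fixed. By a diagonal argument over rational $t$ and monotonicity, we can choose $\ell_n=\delta_nn$ with $\delta_n\to0$ and $\ell_n\to\infty$ so that \eqref{ell} still holds.

Define
\[
 \eta_i:=\zeta_i\one_{\{|\zeta_i|\le\ell_n\}}-\EE(\zeta_i;|\zeta_i|\le\ell_n),\qquad
 \psi_i(y):=\EE f(\la y,\eta_i\ra)=1-\EE\ee^{\ii\la y,\eta_i\ra},
\]
and $q_n(r):=\sum_iu_i\EE\phi(r|\eta_i|)$. The centering constant has norm at most $C\mu(\ell_n)\to0$, and $|\eta_i|\le2\ell_n$. The properties of $\phi$ in Appendix \ref{appA} give $q_n\le Cq$ and $|\psi_i(y)|\le Cq_n(|y|)$.

Let $M_k'$ be the sum \eqref{stack} with each term truncated and centered in this way, and put $M_k'':=M_k-M_k'$. Write $V_k=V_k'+V_k''+V_k^\vare$, where the three terms solve the second recursion in \eqref{rec} from zero, with $R_k$ replaced by $M_k'$, $M_k''$ and $\vare_k$, respectively.

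\begin{Lem}\label{reduce}
We have $D^V=\sum M_k'(V_{k-1}')^\top+\oP(c_n)$. Moreover,
\begin{gather}
 \EE\sum_{k\le\nu}U_{k-1}|V_{k-1}'|\le C\gamma_n\frac{N_nc_n}{n},\label{UV}\\
 \max_{k\le n}|V_k'|=\OP(n),\qquad\max_{t\le n}\Bigl|\sum_{k\le t}V_{k-1}'X_{k-1}^\top\Bigr|=\OP(n^2).\label{VX2}
\end{gather}
\end{Lem}

\Proof
Use \eqref{phiM} with $r=n/c_n$, its analogue for $M_k'$, and the inequality $x\le\phi(x)+\phi(x)^{1/2}$. On $\{k\le\nu\}$ this gives the first of the bounds
\begin{equation}\label{first}
 \EE_{k-1}(|M_k|+|M_k'|)\le C\theta_n^{1/2}\frac{c_n}n,\qquad\EE_{k-1}|M_k''|\le CU_{k-1}\mu(\ell_n).
\end{equation}
The second follows from the triangle inequality. For $k<\nu$ we have $|R_k|\le Cn$, so $|R_k|^2\le Cn^2\phi(|R_k|/n)$. Hence
\begin{equation}\label{second}
 \EE\sum_{k<\nu}|R_k|^2\le Cn^2\bigl(N_nq(1/n)+\EE|\vare|\bigr)\le Cn^2,\qquad
 \EE\sum_{k\le\nu}|M_k'|^2\le CN_nh(\ell_n)\le Cn^2.
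\end{equation}
The second of these bounds yields $\sum|V_k'|^2=\OP(n^2)$. With Doob's inequality it also yields $\max_{t\le n}|\sum_{k\le t}M_k'X_{k-1}^\top|=\OP(n^2)$. Thus \eqref{VX2} follows from \eqref{abel}, written for $(V',M')$ in place of $(V,R)$.

Next, $|V_k'|\le C\sum_{j<k}\lambda^j|M_{k-j}'|$ and $U_k\le U_{k-j-1}+C(|R_{k-j}|+\dots+|R_k|)$. As $\sum_j(j+1)\lambda^j<\infty$,
\[
 \sum_{k<\nu}U_k|V_k'|\le C\sum_{k\le\nu}U_{k-1}|M_k'|+C\Bigl(\sum_{k<\nu}|R_k|^2\Bigr)^{1/2}\Bigl(\sum_{k\le\nu}|M_k'|^2\Bigr)^{1/2}.
\]
So \eqref{first} and \eqref{second} imply \eqref{UV}.

The difference $D^V-\sum M_k'(V_{k-1}')^\top$ equals
\[
 \sum M_k''(V_{k-1}')^\top+\sum M_k(V_{k-1}'')^\top+\sum M_k(V_{k-1}^\vare)^\top+\sum(\vare_k-m_\vare)V_{k-1}^\top.
\]
Stop these sums at $\nu$. By \eqref{UV} and \eqref{first}, the first two have expected norm at most $Cc_n\gamma_nN_n\mu(\ell_n)/n$, which is $o(c_n)$ by \eqref{ell}.

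In the last two sums, split $\vare_k$ according to whether $|\vare_k|\le a$ or not. In the last sum center the two parts separately. For fixed $a$, the bounded parts contribute $\OP(n)=\oP(c_n)$. For the third sum this follows from Lemma \ref{mom}(i) and \eqref{phiM}. For the fourth it follows from $\EE\sum_{k<\nu}|V_k|^2\le Cn^2$. The remaining parts have expected norm at most $Cc_n\EE(|\vare|;|\vare|>a)$, by \eqref{first} and its consequence $\EE\sum_{k<\nu}|V_k|\le Cc_n$. Letting $a\to\infty$ finishes the proof.
\proofend

Jensen's inequality gives $\phi(r|V_k'|)\le C\sum_{j<k}\lambda^j\phi(r|M_{k-j}'|)$. Hence, by Lemma \ref{mom}(i),
\begin{equation}\label{phiV}
 \EE\sum_{k\le\nu}\phi(r|V_k'|)\le CN_nq_n(r),\qquad r\ge0.
\end{equation}
The next lemma is the required law of large numbers at one frequency $y$.

\begin{Lem}\label{freq}
Fix $C_0>0$. There is a sequence $\epsilon_n\to0$ such that, for all $y\in\RR^{d-1}$ with $|y|\le C_0\ell_n/c_n$,
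\[
 \EE\max_{t\le\nu}\Bigl|\sum_{k\le t}f(\la y,V_{k-1}'\ra)-\sum_{i=1}^dY_{t,i}\sum_{j\ge0}\psi_i\bigl((\Lambda^jQ)^\top y\bigr)\Bigr|\le\epsilon_nN_nq_n(|y|).
\]
\end{Lem}

\Proof
Put $r:=|y|$ and $y^{(j)}:=(\Lambda^jQ)^\top y$. By \eqref{phiprop},
\[
 nq_n(r)\le C\delta_n\theta_n\le C\delta_n,\qquad\phi(r\ell_n)\le q_n(r)/q_n(1/\ell_n).
\]
Lemma \ref{mom}(ii) therefore gives
\begin{equation}\label{square}
 \EE\sum_{k\le\nu}\phi(r|M_k'|)^2\le CN_nq_n(r)\bigl(\phi(r\ell_n)+nq_n(r)\bigr)\le C\bigl(\epsilon_n'N_nq_n(r)\bigr)^2,
\end{equation}
where $(\epsilon_n')^2:=1/(N_nq_n(1/\ell_n))+n/N_n$. Since $q_n(1/\ell_n)\ge ch(\ell_n)/\ell_n^2$, Potter's bounds show that $N_nq_n(1/\ell_n)\ge c\delta_n^{-2}h(\delta_nn)/h(n)\to\infty$. Thus $\epsilon_n'\to0$.

Let $G(x):=\sum_{j\ge0}f(\la y,\Lambda^jx\ra)$, $a_{k,j}:=\la y,\Lambda^{j+1}V_{k-1}'\ra$ and $b_{k,j}:=\la y^{(j)},M_k'\ra$. Put
\[
 Z_{k,j}:=f(a_{k,j}+b_{k,j})-f(a_{k,j})=f(b_{k,j})-(1-\ee^{\ii a_{k,j}})(1-\ee^{\ii b_{k,j}}).
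\]
Then $G(V_k')-G(V_{k-1}')=\sum_jZ_{k,j}-f(\la y,V_{k-1}'\ra)$. Consequently,
\begin{equation}\label{tele}
 \sum_{k\le t}f(\la y,V_{k-1}'\ra)=\sum_{j\ge0}\sum_{k\le t}Z_{k,j}-G(V_t').
\end{equation}
We estimate the boundary term, the conditional means and the martingale part in turn.

We have $|G(V_t')|\le C\max_{k\le t}\phi(r|M_k'|)$. So \eqref{square} gives $\EE\max_{t\le\nu}|G(V_t')|\le C\epsilon_n'N_nq_n(r)$.

Next, $\EE_{k-1}Z_{k,j}=\ee^{\ii a_{k,j}}\pi_{k,j}$, where
\[
 \pi_{k,j}:=\EE_{k-1}(1-\ee^{\ii b_{k,j}})=1-\prod_i\bigl(1-\psi_i(y^{(j)})\bigr)^{X_{k-1,i}},\qquad|\pi_{k,j}|\le C\lambda^jU_{k-1}q_n(r).
\]
For complex numbers with $|z_l|\le1$, one has $|1-\prod_lz_l-\sum_l(1-z_l)|\le(\sum_l|1-z_l|)^2$. Hence, for $k\le\nu$,
\[
 \Bigl|\EE_{k-1}Z_{k,j}-\sum_iX_{k-1,i}\psi_i(y^{(j)})\Bigr|\le C\lambda^jU_{k-1}q_n(r)\bigl(nq_n(r)+r|V_{k-1}'|\bigr).
\]
Sum this over $j$ and $k\le\nu$. By \eqref{UV} and $rc_n/n\le C_0\delta_n$, the expectation of the sum is at most $C\delta_nN_nq_n(r)$.

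Finally, $\EE_{k-1}|1-\ee^{\ii b_{k,j}}|^2=2\operatorname{Re}\pi_{k,j}$. So \eqref{fprop} gives, for $k\le\nu$,
\[
 \EE_{k-1}|Z_{k,j}|^2\le C\lambda^{2j}\bigl(\EE_{k-1}\phi(r|M_k'|)^2+nq_n(r)\phi(r|V_{k-1}'|)\bigr).
\]
By \eqref{phiV}, \eqref{square} and Doob's inequality,
\[
 \EE\max_{t\le\nu}\Bigl|\sum_{k\le t}(Z_{k,j}-\EE_{k-1}Z_{k,j})\Bigr|\le C\lambda^j\epsilon_n'N_nq_n(r).
\]
Inserting the three estimates in \eqref{tele} proves the lemma with $\epsilon_n=C(\epsilon_n'+\delta_n)$.
\proofend

Fix $\Theta\in\RR^{d\times(d-1)}$. Put $y_k:=\Theta V_{k-1}'/c_n$ and $J_t:=(nN_n)^{-1}\sum_{k\le t}U_{k-1}^2$.

\begin{Lem}\label{expo}
We have $\sum nq_n(|y_k|)=\OP(1)$ and
\[
 \max_{t\le n}\Bigl|\sum_{k\le t}\sum_{i=1}^dX_{k-1,i}\psi_i(y_k)-\Psi(\Theta)J_t\Bigr|\stoch0.
\]
\end{Lem}

\Proof
Let $\eta_i^*$ be a copy of $\eta_i$, independent of everything else. Lemma \ref{prod} gives $nN_n\EE q_n(|\eta_i^*|/c_n)=O(1)$. The first claim follows by applying \eqref{phiV} with $r=|\Theta||\eta_i^*|/c_n$ and integrating over $\eta_i^*$.

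Let $\Psi_i$ be defined as $\Psi(\Theta)$, with $\sigma_i(\dd\omega)$ in place of $\sigma(\dd\omega)$. Then $\sum_iu_i\Psi_i=\Psi(\Theta)$. Apply Lemma \ref{freq} with $y=\Theta^\top\eta_i^*/c_n$, integrate over $\eta_i^*$, and multiply by $n$. Uniformly in $t\le n$, we get
\[
 \sum_{k\le t}n\psi_i(y_k)=\sum_{i'=1}^d\frac{Y_{t,i'}}{N_n}\sum_{j\ge0}nN_n\EE f\Bigl(\frac{(\eta_i^*)^\top\Theta\Lambda^jQ\eta_{i'}}{c_n}\Bigr)+\oP(1)=\Psi_i\tau_t+\oP(1).
\]
The last step uses \eqref{pathbounds} and Lemma \ref{prod}, the $j$th term being dominated by $C\lambda^j$. Thus the numbers $b_k:=n\psi_i(y_k)-\Psi_iU_{k-1}/N_n$ satisfy
\begin{equation}\label{bk}
 \sum|b_k|=\OP(1),\qquad\max_{t\le n}\Bigl|\sum_{k\le t}b_k\Bigr|=\oP(1).
\end{equation}

We now insert the weights $X_{k-1,i}/n$. With $\overline W_k:=(R_1+\dots+R_k)/n$,
\[
 \frac{X_k}n=\overline W_k+\sum_{j=1}^k(m_\xi^j-m_\xi^{j-1})\overline W_{k-j},\qquad\sum_{j\ge1}|m_\xi^j-m_\xi^{j-1}|<\infty.
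\]
Fix $\delta>0$. By \eqref{coupling}, on a bounded interval each $S_{n,i}$ is uniformly within $\delta$ of a step function whose total variation is bounded in $n$. The sequences $(Y_{k,i})_k$ are nondecreasing, and $n^{-1}\sum|\vare_k|=O(1)$. Hence $(\overline W_k)_{k\le n}$, and then also $(X_k/n)_{k\le n}$, is uniformly within $C\delta$ of a sequence whose total variation is almost surely bounded in $n$. Summation by parts gives
\[
 \max_{t\le n}\Bigl|\sum_{k\le t}\frac{X_{k-1,i}}nb_k\Bigr|\le C\delta\sum|b_k|+O(1)\max_{t\le n}\Bigl|\sum_{k\le t}b_k\Bigr|,
\]
where only the factor $O(1)$ depends on $\delta$. By \eqref{bk}, the left side is $\oP(1)$. Finally, \eqref{VX} shows that $(nN_n)^{-1}\sum_{k\le t}X_{k-1,i}U_{k-1}=u_iJ_t+\oP(1)$ uniformly in $t\le n$. Summing over $i$ completes the proof.
\proofend

\noindent\textbf{Proof of Theorem \ref{ThmB}.}
Define the stopping time
\[
 \nu':=\nu\wedge\min\Bigl\{t\ge0:|V_t'|>Kn\text{ or }\sum_{k\le t+1}nq_n(|y_k|)>K\Bigr\}.
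\]
By \eqref{VX2} and Lemma \ref{expo}, $\lim_{K\to\infty}\limsup_n\PP(\nu'<n)=0$.

Take left-continuous step functions $g_i:\RR_+\to\RR^d$ with compact support, and put $x_{i,j}:=g_i(j/N_n)/n$. By \eqref{coupling}, almost surely,
\[
 I_n:=\sum_{i,j}\la x_{i,j},\zeta_{i,j}\ra\to I_\infty:=\sum_i\int\la g_i,\dd\cM^{(i)}\ra.
\]
Put $y_{i,j}:=y_k$ if $Y_{k-1,i}<j\le Y_{k,i}$ for some $k\le\nu'$, and $y_{i,j}:=0$ otherwise. Define
\[
 \chi_i(x,y):=\EE\ee^{\ii\la x,\zeta_i\ra+\ii\la y,\eta_i\ra},\qquad\Pi_n:=\prod_{i,j}\chi_i(x_{i,j},y_{i,j}).
\]
We have $|1-\chi_i(x,y)|\le C(q(|x|)+q_n(|y|))$. So the numbers $|1-\chi_i(x_{i,j},y_{i,j})|$ have sum at most $C$. Their maximum is at most $C(q(1/n)+q(n/c_n))\to0$. In particular, $1/\Pi_n$ is bounded by a constant for large $n$. Conditioning successively on $\cF_n,\cF_{n-1},\dots,\cF_0$, we obtain
\begin{equation}\label{mart}
 \EE\Bigl[\Pi_n^{-1}\exp\Bigl\{\ii I_n+\ii\sum_{k\le\nu'}\la y_k,M_k'\ra\Bigr\}\Bigr]=1.
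\end{equation}

We show that $\Pi_n$ factorizes asymptotically. Write
\[
 1-\chi_i(x,y)=1-\chi_i(x,0)+\psi_i(y)-\rho_i(x,y)+\ii y^\top w_i(x),
\]
where
\[
 \rho_i(x,y):=\EE\bigl[(1-\ee^{\ii\la x,\zeta_i\ra})f(\la y,\eta_i\ra)\bigr],\qquad w_i(x):=\EE\bigl[(1-\ee^{\ii\la x,\zeta_i\ra})\eta_i\bigr].
\]
Let $|x|\le C/n$ and $|y|\le1$. Distinguishing the cases $|\zeta_i|\le\ell_n$ and $|\zeta_i|>\ell_n$, we get
\[
 |\rho_i(x,y)|\le C\delta_nq_n(|y|)+C\mu(\ell_n)^2|y|^2=o(1)\,q_n(|y|),
\]
since $q_n(|y|)\ge|y|^2q_n(1)\ge c|y|^2$. Hence $\sum_{i,j}\rho_i(x_{i,j},y_{i,j})\to0$. Further,
\[
 |w_i(x)|\le|x|\EE(|\zeta_i||\eta_i|)\le Ch(n)/n=Cn/N_n.
\]
The sequence $(x_{i,j})_j$ changes its value a bounded number of times. The partial sums of $(y_{i,j})_j$ interpolate linearly the sums $\sum_{k\le t}X_{k-1,i}y_k$, $t\le\nu'$, and these are $\OP(n^2/c_n)$ uniformly by \eqref{VX2}. Therefore
\[
 \sum_{i,j}y_{i,j}^\top w_i(x_{i,j})=\OP\bigl(n^3/(N_nc_n)\bigr)=\oP(1).
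\]
Since $\prod_{i,j}\chi_i(x_{i,j},0)=\EE\ee^{\ii I_n}$, Lemma \ref{expo} yields
\[
 \Pi_n=\EE(\ee^{\ii I_n})\exp\{-\Psi(\Theta)J_{\nu'}+\oP(1)\}.
\]

Put $\cE_n:=\exp\{\ii\sum_{k\le\nu'}\la y_k,M_k'\ra+\Psi(\Theta)J_{\nu'}\}$. These variables are uniformly bounded, because $J_{\nu'}\le K^2$. By \eqref{mart} and bounded convergence, $\EE[\ee^{\ii I_\infty}(\cE_n-1)]\to0$. The variables $\ee^{\ii I_\infty}$ span a dense subspace of the integrable functions of $(\cM^{(1)},\dots,\cM^{(d)})$. Hence $\EE[Z(\cE_n-1)]\to0$ for every such function $Z$.

Take $Z=g(\Xi)\ee^{-\Psi(\Theta)\cJ}$, where $g$ is continuous and $|g|\le1$. As $\Xi_n\stoch\Xi$ and $\operatorname{Re}\Psi\ge0$,
\[
 \EE\bigl[g(\Xi_n)\ee^{-\Psi(\Theta)J_n}\cE_n\bigr]\to\EE\bigl[g(\Xi)\ee^{-\Psi(\Theta)\cJ}\bigr].
\]
The variable $\ee^{-\Psi(\Theta)J_n}\cE_n$ has modulus at most one, and it equals $\exp\{\ii\sum\la y_k,M_k'\ra\}$ on $\{\nu'=n\}$. Letting $K\to\infty$ and using Lemma \ref{reduce}, we arrive at
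\[
 \EE\bigl[g(\Xi_n)\ee^{\ii\operatorname{Tr}(\Theta^\top D^V)/c_n}\bigr]\to\EE\bigl[g(\Xi)\ee^{-\Psi(\Theta)\cJ}\bigr].
\]
Since $\Psi(\Theta)\cJ=\Psi(\cJ^{1/\alpha}\Theta)$, this is the assertion.
\proofend

\section{Proof of Theorem \ref{cons}}\label{proofC}

(i) We may assume that $p<2$. Put $\cN_n:=\sum U_{k-1}$. We show that the least eigenvalue of $A_n$ is at least of order $\cN_n$, and that the self-normalized noise is $\oP(\cN_n^{1/2})$.

The sequence $(U_k)$ is a nonnegative submartingale with mean $\beta k$, so $\max_{k\le n}|X_k|=\OP(n)$. Suppose that $\cN_n=O(n^p)$ along a subsequence. The Marcinkiewicz--Zygmund strong law and \eqref{stack} then give $\max_{t\le n}|\sum_{k\le t}M_k|=o(n)$ along it. Hence $U_k=\beta k+o(n)$ uniformly in $k\le n$, and $\cN_n\sim\beta n^2/2$, a contradiction. This proves the first of the relations
\begin{equation}\label{Nn}
 \cN_n/n^p\to\infty\quad\text{a.s.},\qquad Y_{n-1}/\cN_n\stoch u.
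\end{equation}
The second follows from \eqref{QY}, since $\sum M_k=o(\cN_n)$ by the strong law.

Choose $x_n=n^{1+\delta}$, with $\delta\in(0,1/4)$ so small that $(1+\delta)(3-p)<p$. The event $\Gamma_n:=\{\max_{k\le n}|X_k|\le x_n\}$ has probability tending to one.

The differences of atoms of the centered vectors $\zeta_i$ span $\RR^d$. By compactness there is $c_0>0$ with the following property. For every unit vector $w$ there is a type $i$ such that $\la w,\zeta_i\ra$ lies in any given interval of length $c_0$ with probability at most $1-c_0$. By the Kolmogorov--Rogozin inequality \cite[Chapter 2]{P}, a sum of $j$ independent copies of this variable lies in a given interval of length $L\ge c_0$ with probability at most $CL(c_0^3j)^{-1/2}$. So there are $c_1,j_0>0$, not depending on $w$, such that the event $G_k:=\{\la w,X_k\ra^2\ge c_1X_{k-1,i}\}$ satisfies
\[
 \PP(G_k\mid\cF_{k-1})\ge1/2\qquad\text{on }\{X_{k-1,i}\ge j_0\}.
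\]
Put $a_k:=x_n^{-1}X_{k-1,i}\one_{\{j_0\le X_{k-1,i}\le x_n\}}\in[0,1]$. Then $\EE_{k-1}\exp(-a_k\one_{G_k})\le\exp(-a_k/4)$, and therefore
\[
 \PP\Bigl(\sum_{k<n}a_k\one_{G_k}\le\frac14\sum_{k<n}a_k-n^{1/4}\Bigr)\le\exp(-n^{1/4}).
\]
On $\Gamma_n$, outside this exceptional event,
\[
 w^\top A_nw\ge c_1\bigl(Y_{n-1,i}/4-j_0n-n^{3/2}\bigr).
\]
Take a union bound over an $n^{-4}$-net of the sphere with polynomially many points. On $\Gamma_n$ we have $|A_n|\le n^{7/2}$, so the estimate extends to all unit vectors with an error $o(1)$. By \eqref{Nn},
\begin{equation}\label{lmin}
 \PP\bigl(\lambda_{\min}(A_n)\ge c\,\cN_n\bigr)\to1.
\end{equation}

Let $\widetilde M_k$ be the sum \eqref{stack} with each $\zeta_i$ replaced by the centered version of $\xi_i\one_{\{|\xi_i|\le x_n\}}$. Put $r_k:=R_k-m_\vare-\widetilde M_k$ and $\overline A_k:=I+A_k$. On $\Gamma_n$ no offspring vector used up to time $n$ has norm above $x_n$, so $|M_k-\widetilde M_k|\le CU_{k-1}x_n^{1-p}$. The matrix with rows $X_{k-1}^\top\overline A_n^{-1/2}$ has operator norm at most one. Hence, on $\Gamma_n$,
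\[
 \Bigl|\sum r_kX_{k-1}^\top\overline A_n^{-1/2}\Bigr|^2\le\sum|r_k|^2\le Cx_n^{3-2p}\cN_n+2\Bigl(\sum|\vare_k-m_\vare|^p\Bigr)^{2/p}=\oP(\cN_n).
\]
Here we used $p>3/2$, $2/p<p$ and \eqref{Nn}.

Put $Z_t:=|\sum_{k\le t}\widetilde M_kX_{k-1}^\top\overline A_t^{-1/2}|^2$. The matrices $\overline A_k$ are predictable and increasing, so
\[
 \EE_{k-1}Z_k\le Z_{k-1}+CU_{k-1}x_n^{2-p}\,X_{k-1}^\top\overline A_k^{-1}X_{k-1}.
\]
Moreover,
\[
 X_{k-1}^\top\overline A_k^{-1}X_{k-1}=1-\frac{\det\overline A_{k-1}}{\det\overline A_k}\le\log\det\overline A_k-\log\det\overline A_{k-1}.
\]
Stopping at the first $k$ with $|X_k|>x_n$, we obtain $Z_n=\OP(x_n^{3-p}\log n)=\oP(\cN_n)$. Altogether,
\[
 \Bigl|\sum(R_k-m_\vare)X_{k-1}^\top\overline A_n^{-1/2}\Bigr|=\oP(\cN_n^{1/2}).
\]
By \eqref{lmin}, $\PP(\Omega_n)\to1$ and $|\overline A_n^{1/2}A_n^{-1}|=\OP(\cN_n^{-1/2})$. Thus $\hm\stoch m_\xi$. The spectral radius is continuous, so $\hr\stoch1$.

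\medskip
(ii) Let $\vartheta$ be a $\ZZ_+$-valued variable with mean $1/4$ and $\PP(\vartheta>x)\sim cx^{-3/2}$. Let $\xi'$ be independent of $\vartheta$ and equal to $(0,0)^\top$, $(1,0)^\top$, $(0,1)^\top$ with probabilities $1/2$, $1/4$, $1/4$. Give both types the offspring law of $(\vartheta,\vartheta)^\top+\xi'$, and let $\vare=(1,1)^\top$. All entries of $m_\xi$ equal $1/2$. So $v=(1,1)^\top$, and we may take $Q=(1,-1)$. The support and moment conditions hold. So does (D), with $\alpha=3/2$ and $N_n\asymp n^{3/2}$. Condition (N) fails, but it was not used in Section \ref{proofA}, and we work on the space constructed there.

Let $B_k$ be the number of individuals of generation $k-1$ for which $\xi'\ne0$, and let $B_0:=0$. Both types reproduce in the same way. Hence, given the whole sequence $(U_k,B_k)_k$, the $V_k$ are independent, and $V_k$ is a sum of $B_k$ independent symmetric signs. Computing second moments up to time $\nu$ gives
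\begin{equation}\label{exbounds}
 A^{VV}=\OP(n^{3/2}),\qquad\max_{k\le n}|B_k-U_{k-1}/2|=\oP(n).
\end{equation}
By \eqref{En}, on $\Omega_n$,
\[
 |\la v,E_n\ra|\ge\frac{|\sum z_kV_{k-1}|}{A^{VV}},\qquad z_k:=U_k-U_{k-1}-2-\frac{\la v,D^U\ra}{A^{UU}}U_{k-1}.
\]
The $z_k$ are functions of $(U_k)_k$. By Theorem \ref{ThmA}, $z_k=U_k-U_{k-1}+\oP(n)$ uniformly in $k\le n$. For $n\ge2$ we have $A^{UU}>0$ and $\sum z_kU_{k-1}=0$, so $\Omega_n$ occurs whenever $\sum z_kV_{k-1}\ne0$.

Almost surely, $\cZ$ is bounded away from zero on some subinterval of $(0,T)$, and the jump times of $\cL$ are dense. So there is $s<T$ with $\cZ_{s-}>0$ and $\cL_s>\cL_{s-}$. By the $J_1$ convergence in \eqref{coupling}, this jump is the limit of a single step of one of the walks $S_{n,i}$. Let $k=k_n\le n$ be the generation in which that step is used. Then $W_{k-2}$ and $W_{k-1}$ tend to $\cM_{s-}$, and $W_k$ tends to $\cM_s$. By \eqref{UW}, \eqref{pathbounds} and \eqref{exbounds},
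\[
 n^{-3}z_k^2B_{k-1}\stoch(\cL_s-\cL_{s-})^2\cZ_{s-}/2>0.
\]
Thus, for some $c>0$ and all large $n$, the conditional variance $\sum z_k^2B_{k-1}$ of $\sum z_kV_{k-1}$ exceeds $cn^3$ with probability at least $1/2$.

The fourth moment of a weighted sum of independent signs is at most three times its squared variance. By the Paley--Zygmund inequality, its square exceeds half the variance with probability at least $1/12$. Hence
\[
 \PP\Bigl(\Bigl|\sum z_kV_{k-1}\Bigr|\ge(c/2)^{1/2}n^{3/2}\Bigr)\ge\frac1{24}
\]
for large $n$. Together with \eqref{exbounds} and $E_n=(\hm-m_\xi)(1/2,-1/2)^\top$, this proves (ii).
\proofend

\appendix
\bigskip
\noindent{\bf\Large Appendices}

\section{Estimations of moments}\label{appA}

For $x,y\ge0$, the function $\phi(x)=x^2\wedge x$ satisfies
\begin{equation}\label{phiprop}
 \phi(x)\phi(y)\le\phi(xy)\le(x\vee x^2)\phi(y),\qquad\phi(x+y)\le4\phi(x)+4\phi(y).
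\end{equation}
The convex function equal to $x^2$ on $[0,1]$ and to $2x-1$ on $[1,\infty)$ lies between $\phi$ and $2\phi$. So Jensen's inequality holds for $\phi$ up to a factor $2$. For real $x$,
\begin{equation}\label{fprop}
 |f(x)|\le2\phi(|x|),\qquad|1-\ee^{\ii x}|^2\le2\phi(|x|).
\end{equation}
We also use the inequality of von Bahr and Esseen \cite{vBE}: for martingale differences $Z_k$ in a Euclidean space and $p\in[1,2]$,
\begin{equation}\label{vBE}
 \EE\Bigl|\sum_kZ_k\Bigr|^p\le C\sum_k\EE|Z_k|^p.
\end{equation}

\begin{Lem}\label{mom}
Let $(Z_k)$ be finitely many martingale differences in a Euclidean space, and put $s:=\sum_k\EE\phi(|Z_k|)$.
\begin{enumerate}
\item[\textup{(i)}] We have $\EE\phi\bigl(\max_t|\sum_{k\le t}Z_k|\bigr)\le Cs$.
\item[\textup{(ii)}] If the $Z_k$ are independent and $|Z_k|\le z$, then $\EE\bigl[\phi(|\sum_kZ_k|)^2\bigr]\le Cs(\phi(z)+s)$.
\end{enumerate}
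\end{Lem}

\Proof
Let $Z_k'$ and $Z_k''$ be the conditionally centered versions of $Z_k\one_{\{|Z_k|\le1\}}$ and $Z_k\one_{\{|Z_k|>1\}}$. We use $\phi(x+y)\le4(x^2+y)$. For (i), apply Doob's inequality to $(Z_k')$ and the triangle inequality to $(Z_k'')$. The left side in (ii) is at most
\[
 C\EE\Bigl|\sum_kZ_k'\Bigr|^4+C\EE\Bigl|\sum_kZ_k''\Bigr|^2\le Cs^2+C\sum_k\EE\bigl[\phi(|Z_k|)^2\bigr],
\]
and the last sum is at most $\phi(z)s$.
\proofend

\section{Regular variation of products}\label{appB}

Assume (D). By Karamata's theorem \cite[Section 1.6]{BGT}, $\EE|\zeta_i|^p<\infty$ for $p<\alpha$, and as $x\to\infty$,
\begin{equation}\label{karamata}
 \mu(x)=\Bigl(\frac{2-\alpha}{\alpha-1}+o(1)\Bigr)\frac{h(x)}x,\qquad q(1/x)\sim\frac{h(x)}{(\alpha-1)x^2}.
\end{equation}

\begin{Lem}\label{LemH}
\begin{enumerate}
\item[\textup{(i)}] Let $x/y\to\infty$ and $y^2/x\to\infty$. Then $H(tx,\delta y)/H(x,y)\to t^{2-\alpha}$ for all $t,\delta>0$. The ratio $H(x,y)/(h(y)h(x/y))$ is eventually at least $1$, and it tends to infinity if $\alpha<2$.
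\item[\textup{(ii)}] We have $c_n=n^{1+1/\alpha+o(1)}$. The sequence $\theta_n=nq(n/c_n)$ is bounded, and it tends to zero if $\alpha<2$.
\end{enumerate}
\end{Lem}

\Proof
(i) We have $H(x,y)=\int_{(0,y]}h(y\wedge(x/r))\,\dd h(r)$. For $x\le y^2$ this is at least $h(x/y)h(y)$. For fixed $j\ge0$, the interval $(2^{-j-1}y,2^{-j}y]$ eventually contributes at least
\[
 h(2^jx/y)\bigl(h(2^{-j}y)-h(2^{-j-1}y)\bigr)=\bigl(1-2^{\alpha-2}+o(1)\bigr)h(x/y)h(y).
\]
Summing over arbitrarily many $j$ proves the claim on the ratio. For $\delta<1$,
\[
 0\le H(x,y)-H(x,\delta y)\le2h\Bigl(\frac x{\delta y}\Bigr)\bigl(h(y)-h(\delta y)\bigr)=2\bigl(\delta^{\alpha-2}-1+o(1)\bigr)h(x/y)h(y).
\]
This is $o(H(x,y))$ both for $\alpha<2$ and for $\alpha=2$. So $H(x,\delta y)\sim H(x,y)$ for every $\delta>0$. Finally, regular variation and Fubini's theorem give, for $s>0$,
\begin{align*}
 H(s^2x,sy)&\sim s^{2-\alpha}\int_{(0,y]}h\bigl(y\wedge(x/r)\bigr)\,\dd h(sr)\\
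 &=s^{2-\alpha}\int_{(0,y]}h\bigl(s(y\wedge(x/r))\bigr)\,\dd h(r)\sim s^{4-2\alpha}H(x,y).
\end{align*}
Take $s=\sqrt t$.

(ii) Let $x=n^{1+1/\alpha-\delta}$ with small $\delta>0$. For large $n$ we have $nN_nH(x,n)\ge n^3h(x/n)\ge x^2$, so $c_n\ge x$. For $1<p<\alpha$,
\[
 H(x,n)\le x^{2-p}\Bigl(\int r^{p-2}\,\dd h(r)\Bigr)^2\le Cx^{2-p},\qquad x>0.
\]
So \eqref{cn} gives $c_n^p\le CnN_n$. This proves the first claim. By \eqref{cn} and \eqref{karamata}, $(\alpha-1)\theta_n\sim h(n)h(c_n/n)/H(c_n,n)$, and (i) applies.
\proofend

\begin{Lem}\label{prod}
Let $\ell_n$ and $\eta_i$ be as in Section \ref{proofB}. Let $\eta$ and $\eta'$ be independent copies of $\eta_i$ and $\eta_{i'}$, respectively, and put $Z:=|\eta||\eta'|/c_n$. Then $nN_n\EE\phi(Z)=O(1)$. For every $d\times d$ matrix $B$,
\[
 nN_n\EE f(\eta^\top B\eta'/c_n)\to\iint F(\omega^\top B\omega')\,\sigma_i(\dd\omega)\,\sigma_{i'}(\dd\omega').
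\]
\end{Lem}

\Proof
Let $\varphi,\varphi'\in\cH$. For each $\delta>0$, homogeneity and continuity give $|\varphi(z+a)-\varphi(z)|\le\delta|z|^2+C_\delta|a|^2$. The centering constant in $\eta$ tends to zero, and $h(x+1)-h(x-1)=o(h(x))$. Hence (D) implies
\begin{equation}\label{Deta}
 \EE(\varphi(\eta);|\eta|\le x)=\bigl(\sigma_i(\varphi)+o(1)\bigr)h(x\wedge\ell_n)\qquad\text{as }n\wedge x\to\infty.
\end{equation}
Fix $t>0$, and note that $c_n/\ell_n\to\infty$. By Fubini's theorem and \eqref{Deta},
\begin{equation}\label{fub}
\begin{split}
 \EE\Bigl[\varphi(\eta)\,h\Bigl(\frac{tc_n}{|\eta|}\wedge\ell_n\Bigr)\Bigr]
 &=\int_{(0,\ell_n]}\EE\Bigl(\varphi(\eta);|\eta|\le\frac{tc_n}r\Bigr)\dd h(r)\\
 &=\bigl(\sigma_i(\varphi)+o(1)\bigr)H(tc_n,\ell_n).
\end{split}
\end{equation}
Now condition on $\eta$ and apply \eqref{Deta} to $\eta'$, with $x=tc_n/|\eta|\ge tc_n/(2\ell_n)$. Use \eqref{fub} with $\varphi$ for the main term and with $|\cdot|^2$ for the error. In view of \eqref{cn} and \eqref{ell}, we get
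\begin{equation}\label{canon}
 \frac{nN_n}{c_n^2}\EE\bigl(\varphi(\eta)\varphi'(\eta');Z\le t\bigr)\to t^{2-\alpha}\sigma_i(\varphi)\sigma_{i'}(\varphi').
\end{equation}

For the tail, let $t\ge2$ and $x:=c_n/|\eta|$. Given $\eta$, the expectation of $Z\one_{\{Z>t\}}$ is $x^{-1}\EE(|\eta'|;|\eta'|>tx)$. It vanishes if $x>\ell_n$. Otherwise, by \eqref{karamata} and Potter's bounds, it is at most
\[
 \frac{Ch(tx)}{tx^2}\le Ct^{-(\alpha-1)/2}\,\frac{h(x)}{x^2}.
\]
So \eqref{fub} gives, for large $n$,
\begin{equation}\label{tail}
 nN_n\EE(Z;Z>t)\le Ct^{-(\alpha-1)/2}.
\end{equation}
The first claim follows from \eqref{canon} and \eqref{tail}. By \eqref{tail}, for the second claim it suffices to find the limit on $\{Z\le t\}$ and then let $t\to\infty$.

Let $\alpha<2$. By \eqref{canon}, the image of the measure $nN_nZ^2\one_{\{0<Z\le t\}}\,\dd\PP$ under $(Z,\eta/|\eta|,\eta'/|\eta'|)$ converges weakly to $\one_{[0,t]}(r)\,\dd(r^{2-\alpha})\otimes\sigma_i\otimes\sigma_{i'}$. Integrating the function $r^{-2}f(r\omega^\top B\omega')$, which extends continuously to $r=0$, gives the result.

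Let $\alpha=2$. The limit in \eqref{canon} does not depend on $t$, which implies $nN_n\EE(Z^3;Z\le t)\to0$. Now $f(x)=x^2/2+O(|x|^3)$, and $(\eta^\top B\eta')^2$ is a linear combination of products of quadratic forms in $\eta$ and $\eta'$. So \eqref{canon} again gives the result.
\proofend

\section{Convergence of random step processes}\label{appC}

We use two known theorems. First, if random walks with $k_n\to\infty$ steps per unit time converge in law at time $1$ to a L\'evy process, then they converge to it in the $J_1$ topology \cite[Theorem 16.14]{Kal}. Second, if martingales $S_n$ converge in law to $S$ in this topology, and $\sup_n\EE\sup_{r\le s}|S_n(r)-S_n(r-)|<\infty$ for every $s$, then $(S_n,[S_n])\distr(S,[S])$ \cite[VI.6.26 and VI.6.30]{JS}.

\begin{Lem}\label{walks}
Under \textup{(D)}, $(S_{n,i},[S_{n,i}])\distr(\cM^{(i)},[\cM^{(i)}])$ in the $J_1$ topology.
\end{Lem}

\Proof
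By (D) and \eqref{karamata}, for $\varphi\in\cH$ and $t>0$,
\[
 \frac{N_n}{n^2}\EE(\varphi(\zeta_i);|\zeta_i|\le tn)\to t^{2-\alpha}\sigma_i(\varphi),\qquad
 \limsup_{n\to\infty}\frac{N_n}n\EE(|\zeta_i|;|\zeta_i|>tn)\le Ct^{1-\alpha}.
\]
As at the end of the proof of Lemma \ref{prod}, these relations give
\[
 N_n\EE f(\la\theta,\zeta_i\ra/n)\to\int F(\la\theta,\omega\ra)\,\sigma_i(\dd\omega).
\]
Hence $S_{n,i}(1)\distr\cM_1^{(i)}$. The largest jump of $S_{n,i}$ on $[0,s]$ has expected norm at most $1+CsN_n\mu(n)/n=O(1)$. The two quoted theorems complete the proof.
\proofend

\begin{thebibliography}{99}

\bibitem{ALYZ} G. Anne, Y. Lu, X. Yu and X. Zhou (2026). Near-unit-root theory for affine processes. arXiv:2605.27859.

\bibitem{vBE} B. von Bahr and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36, 299--303.

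\bibitem{BBKPP} M. Barczy, B. Basrak, P. Kevei, G. Pap and H. Planini\'c (2021). Statistical inference of subcritical strongly stationary Galton--Watson processes with regularly varying immigration. \emph{Stochastic Process. Appl.} 132, 33--75.

\bibitem{BIP} M. Barczy, M. Isp\'any and G. Pap (2014). Asymptotic behavior of conditional least squares estimators for unstable integer-valued autoregressive models of order 2. \emph{Scand. J. Stat.} 41, 866--892.

\bibitem{B} J. Bertoin (1996). \emph{L\'evy Processes}. Cambridge University Press.

\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels (1987). \emph{Regular Variation}. Cambridge University Press.

\bibitem{CPU} M. E. Caballero, J. L. P\'erez Garmendia and G. Uribe Bravo (2013). A Lamperti-type representation of continuous-state branching processes with immigration. \emph{Ann. Probab.} 41, 1585--1627.

\bibitem{CL} L. Chaumont and R. Liu (2016). Coding multitype forests: application to the law of the total population of branching forests. \emph{Trans. Amer. Math. Soc.} 368, 2723--2747.

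\bibitem{Ch} A. S. Cherny (2000). On the strong and weak solutions of stochastic differential equations governing Bessel processes. \emph{Stochastics Stochastics Rep.} 70, 213--219.

\bibitem{DR} R. Davis and S. Resnick (1986). Limit theory for the sample covariance and correlation functions of moving averages. \emph{Ann. Statist.} 14, 533--558.

\bibitem{F} W. Feller (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.

\bibitem{IKP} M. Isp\'any, K. K\"ormendi and G. Pap (2014). Asymptotic behavior of CLS estimators for 2-type doubly symmetric critical Galton--Watson processes with immigration. \emph{Bernoulli} 20, 2247--2277.

\bibitem{JS} J. Jacod and A. N. Shiryaev (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer.

\bibitem{Kal} O. Kallenberg (2002). \emph{Foundations of Modern Probability}, 2nd ed. Springer.

\bibitem{KK} P. Kevei and K. Kubatovics (2025). Heavy-tailed critical Galton--Watson processes with immigration. arXiv:2510.02004.

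\bibitem{Kor} K. K\"ormendi (2018). \emph{Estimation of the offspring means for critical 2-type Galton--Watson processes with immigration}. Ph.D. thesis, University of Szeged.

\bibitem{KP} K. K\"ormendi and G. Pap (2018). Statistical inference of 2-type critical Galton--Watson processes with immigration. \emph{Stat. Inference Stoch. Process.} 21, 169--190. Theorem numbers refer to arXiv:1502.04900.

\bibitem{LW} T. L. Lai and C. Z. Wei (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.} 10, 154--166.

\bibitem{LM} Z. Li and C. Ma (2015). Asymptotic properties of estimators in a stable Cox--Ingersoll--Ross model. \emph{Stochastic Process. Appl.} 125, 3196--3233.

\bibitem{LI} Y. Lu and M. Isp\'any (2026). Consistent intercept estimation and inference for unit-root INAR(2) processes. arXiv:2609.23339.

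\bibitem{Ma} C. Ma (2009). A fluctuation limit theorem of branching processes with immigration and statistical applications. arXiv:0906.2586.

\bibitem{P} V. V. Petrov (1995). \emph{Limit Theorems of Probability Theory}. Oxford University Press.

\bibitem{SMTJR} M. Simchowitz, H. Mania, S. Tu, M. I. Jordan and B. Recht (2018). Learning without mixing: towards a sharp analysis of linear system identification. \emph{Proc. Mach. Learn. Res.} 75, 439--473.

\bibitem{WW} C. Z. Wei and J. Winnicki (1990). Estimation of the means in the branching process with immigration. \emph{Ann. Statist.} 18, 1757--1773.

\end{thebibliography}

\end{document}
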